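# Sensor Selection for Event Detection Is Hard with Two Clusters but Not with One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajović, Sinopoli and Xavier proved that it is NP hard to select the $p$ out of $n$ sensors that maximize the Kullback–Leibler or Chernoff distance between two Gaussian hypotheses. We show that this hardness does not come from the discreteness of the choice. Divide the sensors into clusters, and let each of the $p$ transmissions be any linear combination of the readings in one cluster. Clusters of size one give sensor selection, and a single cluster gives its Stiefel relaxation. We prove that the problem is NP hard to approximate within an absolute constant whenever polynomially many sensors lie outside the largest cluster. For two equal clusters, this holds even with equal means, white noise under one hypothesis, and a covariance arbitrarily close to the identity under the other. For one cluster, we approximate the global optimum to any accuracy $\epsilon$, in time polynomial in $1/\epsilon$ and in the size and magnitude of the data. The algorithm handles every $p$, both criteria, unequal covariances and uncertain means.

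**Keywords:** sensor selection, event detection, hardness of approximation, Chernoff distance, Kullback–Leibler distance

## I. Introduction

A sensor network can usually measure much more than it can transmit. One remedy is to silence most sensors. Another is to let neighboring sensors combine their readings before transmission. We study how the freedom to combine readings changes the complexity of the design.

**Problem statement.** The vector of $n$ readings is Gaussian under each of two hypotheses. The sensors are partitioned into clusters. A fusion node receives $p$ numbers, each a linear function of the readings in one cluster. We choose these functions to maximize the Kullback–Leibler (KL) or Chernoff (C) distance between the two laws of the received vector.

Reference [1] treats the two extreme partitions. When all clusters are single sensors, its Theorem 1 proves NP hardness. For one cluster, it gives a global solution when $p=1$ or when the means coincide, and a greedy heuristic otherwise.

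**Contributions.** We extend the hardness theorem of [1] to every partition with polynomially many sensors outside the largest cluster, and from exact to approximate optimization (Theorem 1).

With many clusters, this is a routine variation on the proof in [1]. The new case is that of few clusters, in particular two. The reduction in [1] uses equal covariances, and no such reduction can work here: one linear statistic is then sufficient, and two clusters deliver it in two transmissions. We instead construct a covariance under which every nearly optimal choice of subspaces encodes a cut of a graph.

We also prove that the hardness stops at one cluster. Theorem 2 solves the robust Stiefel relaxation of [1] globally, to any prescribed accuracy, for every $p$. For the KL criterion with known means, the solution reduces to a search over one scalar (Proposition 6).

For $c$ clusters of nearly equal size and polynomially bounded data, the two theorems give a dichotomy. There is an approximation scheme for $c=1$. Unless P = NP, there is none for any $2\le c\le n$.

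**Review of existing work on sensor selection.** With equal covariances, sensor selection is subset selection in regression. For that problem, see [2] for NP hardness, [3] for spectral guarantees for greedy selection, and [4] for a lower bound on sparsity under the Small-Set Expansion Hypothesis. Reference [5] excludes constant-factor approximation for sensor selection in Kalman filtering, and [6] develops submodular surrogates for detection. All these works concern a choice among coordinates.

Hardness is also known for two-sensor detection with arbitrary finite distributions [7], and for linear decentralized estimation with a growing number of sensors [8]. For one cluster, [9] gives a local method and [10] gives eigenvector solutions for zero means. We know of no earlier hardness result for Gaussian detection with a fixed number of clusters, and of no global polynomial-time method for one cluster with general $p$, means and covariances.

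We borrow several tools. Expanding groups were used to construct dimension expanders and quantum expanders in [11], [12], and Lemma 7 adapts that idea. Secular equations [13] and rational Krylov spaces [14] are standard in eigenvalue computation. Section IV uses the embedding of a Gaussian law into a larger covariance matrix from [15].

**Paper organization.** Section II defines the problem and states the theorems. Section III gives the algorithm for one cluster, and Section IV specializes to known means. Section V concludes. The Appendix proves the hardness theorem.

## II. Problem model: Formulation of the clustered selection problem

### A. Problem model

Under hypothesis $H_i$, the readings have law $\mathcal N(m_i,S_i)$ with $S_i\succ0$, $i=0,1$. As in [1], the means are known up to
$$(m_i-\widehat m_i)^\top S_i^{-1}(m_i-\widehat m_i)\le 1/k_i,\qquad k_i\in(0,\infty].$$
Write $m=\widehat m_1-\widehat m_0$ and $\rho_i=k_i^{-1/2}$. The input data are rational. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. All projectors are orthogonal.

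**Clusters.** A subspace $L\subseteq\mathbb R^n$ is *admissible* if it has a basis in which each vector is supported on one cluster. If these vectors are the columns of $E$, the fusion node receives $E^\top x$.

An *architecture* assigns to every $n$ a partition of the $n$ sensors, computable in time polynomial in $n$. It is *decentralized* if, for some $\alpha>0$ and all large $n$, at least $n^\alpha$ sensors lie outside the largest cluster.

### B. Formulation of the optimization problem

**Optimality criteria.** Let $f(L)$ be the KL or C distance from the law of $E^\top x$ under $H_1$ to its law under $H_0$, minimized over the allowed means. Let $\mu_1(L)\le\mu_2(L)\le\cdots$ be the eigenvalues of $(E^\top S_0E)^{-1}E^\top S_1E$. Then
$$2f(L)=\sup_{0<s<1}\Big[\max_{e\in L}\psi(e)+\Phi(L)\Big],\qquad \Phi(L)=\sum_i\phi(\mu_i(L)),\tag{1}$$
where
$$\psi(e)=2e^\top m-2\rho_0\sqrt{e^\top S_0e}-2\rho_1\sqrt{e^\top S_1e}-e^\top Be,$$
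with the following data.

| | $B$ | $\phi(x)$ | $\omega$ | $d(x)$ |
|---|---|---|---|---|
| KL | $S_0$ | $x-\log x-1$ | $1$ | $x$ |
| C | $\frac{S_0}{1-s}+\frac{S_1}{s}$ | $\log(s+(1-s)x)-(1-s)\log x$ | $s(1-s)$ | $x(s+(1-s)x)$ |

To obtain (1), write the mean term in the Gaussian formulas of [1, Sec. II-B] as $\max_{e\in L}[2e^\top(m_1-m_0)-e^\top Be]$. Then move the minimum over the means inside, applying the minimax theorem first to $s$ and then to $e$.

For both criteria,
$$\phi(1)=0,\qquad \phi'(x)=\omega\,(x-1)/d(x).\tag{2}$$

**Optimization problem.** We seek
$$f^\star=\max\{f(L): L\text{ admissible},\ \dim L=p\}.$$

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix a decentralized architecture, values $k_0,k_1\in(0,\infty]$, and either criterion.*

1. *It is NP hard to approximate $f^\star$ within the factor $1-\epsilon_0$. This holds even when the eigenvalues of $S_0,S_1$ lie in $[1/2,2]$, $m\in\{0,1\}^n$, and $f^\star\ge1$.*
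2. *Suppose two clusters each contain at least $n^\alpha$ sensors. Then, for every fixed $\tau_0>0$, the same holds even when $m=0$, $S_0=I$ and $\|S_1-I\|\le\tau_0$.*

**Theorem 2.** *Suppose there is one cluster, the eigenvalues of $S_0,S_1$ lie in $[1/R,R]$, and $\|m\|,\rho_0,\rho_1\le R$. For either criterion and every $p$, a deterministic algorithm finds a $p$-dimensional subspace $L$ with $f(L)\ge f^\star-\epsilon$. Its running time is polynomial in the input length, $R$ and $1/\epsilon$.*

The hard instances in Theorem 1 have $R=O(\sqrt n)$ and $f^\star\ge1$. Thus the same data admit a fully polynomial approximation scheme once all clusters are merged.

We will use an observation from [1, Sec. IV]. Call a subset of $\{1,\dots,k\}$ *extreme* if its complement is a possibly empty interval.

**Lemma 3.** *If $L'\subseteq L$, then $\Phi(L')\le\sum_{i\in I}\phi(\mu_i(L))$ for an extreme set $I$ of size $\dim L'$. In particular, $\Phi$ and $f$ are monotone under inclusion.*

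*Proof.* Let $j=\dim L-\dim L'$. Interlacing gives $\mu_i(L)\le\mu_i(L')\le\mu_{i+j}(L)$. Replace $\mu_i(L')$ by its lower bound if $\mu_i(L')\le1$, and by its upper bound otherwise. By (2), no term decreases. Monotonicity follows from $\phi\ge0$. ∎

## III. Algorithm for one cluster

**Methodology.** Apart from two simple cases, an optimal subspace is determined by one polynomial. This polynomial divides a second one, which the data and a bounded number of scalars determine. A second-order condition identifies the correct factor, up to a bounded number of zeros. We can therefore search a grid of fixed dimension.

In this section, "poly" denotes a polynomial in $n,R,1/\epsilon$ that may change from line to line. We assume $1\le p<n$ and $\epsilon<1$.

### A. Normal form and candidate subspaces

The Gaussian formulas show that $f$ is Lipschitz, with constant poly, in $m,S_0,S_1$ and in an orthonormal basis of $L$. After an approximate simultaneous diagonalization and a perturbation of size 1/poly, we may therefore assume
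$$S_0=I,\qquad S_1=X=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1,\ \ \lambda_{j+1}-\lambda_j,\ \ |m_j|\ \ge\ 1/\mathrm{poly}.$$
In particular, no eigenvector of $X$ is orthogonal to $m$. Write $X_L$ for the compression of $X$ to $L$.

Let $\mathcal R_\delta$ be the set of ratios of two real polynomials, each having degree at most 7, coefficients in $[-1,1]$, and absolute value at least $\delta$ at every $\lambda_j$. We use the following test for membership.

$(*)$ Suppose a real rational function has numerator and denominator of degree at most 7, and all their complex zeros are at distance at least 1/poly from the $\lambda_j$. Then a positive multiple of it lies in $\mathcal R_{1/\mathrm{poly}}$.

Indeed, every such zero $\zeta$ satisfies $|\lambda_j-\zeta|\ge(1+|\zeta|)/\mathrm{poly}$, and $\prod_\zeta(1+|\zeta|)$ bounds the coefficients of $\prod_\zeta(z-\zeta)$.

A *$\delta$-candidate* is a subspace of dimension at most $p$ of one of two types.

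- **Type I.** It is spanned by an extreme set of coordinate vectors, possibly together with one vector $r(X)m$, where $r\in\mathcal R_\delta$.
- **Type II.** It equals $\operatorname{span}\{y,Xy,\dots,X^{p-1}y\}$, where
$$y_j=\frac{r_2(\lambda_j)\,m_j}{\prod_{t\in I}(\lambda_j-z_t)}.\tag{3}$$
Here $I\subseteq\{1,\dots,n-1\}$ is extreme, $r_1,r_2\in\mathcal R_\delta$, and all $r_1(\lambda_j)$ are positive. The number $z_t$ is the unique solution in $(\lambda_t,\lambda_{t+1})$ of
$$\sum_j\frac{r_1(\lambda_j)\,m_j^2}{z-\lambda_j}=0,\tag{4}$$
and we require $|z_t-\lambda_j|\ge\delta$ for all $t,j$.

### B. Global solution for every $p$

**Lemma 4.** *For a suitable $\delta=1/\mathrm{poly}$, some $\delta$-candidate has value at least $f^\star-\epsilon/2$.*

*Proof.* Some $\lambda_j$ differs from 1, so $f^\star>0$. The Chernoff expression vanishes at $s=0$ and $s=1$. By compactness, there is an optimal triple $(L,s,e)$ in (1) with $0<s<1$. Fix it. Let $u_1,\dots,u_p$ be an orthonormal eigenbasis of $X_L$, with eigenvalues $\mu_i$, and put $c_i=u_i^\top e$.

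For $e\ne0$, the gradient of $\psi$ has the form
$$\nabla\psi(e)=2\big(m-\ell(X)e\big),\qquad \ell(z)=\ell_0+\ell_1z,\quad \ell_0\ge1,\quad \ell_1\ge0,\tag{5}$$
where the scalars $\ell_0,\ell_1$ depend on $e$.

*Step 1: two simple cases.* If $\psi(e)\le\epsilon$, Lemma 3 gives a suitable coordinate subspace.

Suppose next that $\phi(\mu_i)\le\epsilon$ for some $i$. Delete $u_i$, and use Lemma 3 to replace the remaining vectors by $p-1$ coordinate vectors. Then add the maximizer of $\psi$ over $\mathbb R^n$. By (5) and $(*)$, this maximizer is zero or a multiple of some $r(X)m$. We obtain a Type I candidate that loses at most $\epsilon$ in (1).

From now on, assume $\psi(e)>\epsilon$ and $\phi(\mu_i)>\epsilon$ for all $i$. We show that $L$ itself is of Type II. The first assumption gives $\|e\|\ge\epsilon/(2\|m\|)$. Integrating (2) gives $\phi(\mu_i)\le\mathrm{poly}\cdot|\phi'(\mu_i)|$, so the second gives $|\phi'(\mu_i)|\ge1/\mathrm{poly}$.

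*Step 2: first-order conditions.* Put $w=m-\ell(X)e$ and $\gamma=\|w\|$. Optimality of $e$ gives $w\perp L$. Hence $e^\top\ell(X)e=e^\top m$, which implies $\|e\|,\ell_0,\ell_1,\gamma\le\mathrm{poly}$.

Rotate $u_i$ toward a unit vector $v\perp L$, keeping the coefficients of $e$ fixed. The derivative of the objective is $2c_iv^\top w+2\phi'(\mu_i)v^\top Xu_i$, and it must vanish. Since $(X-\mu_i)u_i\perp L$, we get
$$(X-\mu_i)u_i=-\frac{c_i}{\phi'(\mu_i)}\,w.\tag{6}$$

We claim that $\gamma\ge1/\mathrm{poly}$. Let $P$ project onto $L$. By (6), both $\|XP-PX\|$ and $\|(I-P)m\|$ are at most $\mathrm{poly}\cdot\gamma$. Since the $\lambda_j$ are separated, the same bound holds for the off-diagonal entries of $P$. Some $j$ has $1-P_{jj}\ge1/n$. The $j$th entry of $(I-P)m$ then shows that $|m_j|/n\le\mathrm{poly}\cdot\gamma$, proving the claim.

Let $\hat w=w/\gamma$ and $M=(L+\mathbb Rw)^\perp$. By (6), both $XL$ and $m$ lie in $L+\mathbb Rw$. If $(v_k)$ is an orthonormal eigenbasis of $X_M$, with eigenvalues $\nu_k$, it follows that
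$$(X-\mu_i)u_i=b_i\hat w,\qquad (X-\nu_k)v_k=b_k'\hat w,\qquad c_i=-b_i\phi'(\mu_i)/\gamma\tag{7}$$
for some scalars $b_i,b_k'$.

If some $b_i$ or $b'_k$ vanished, then $u_i$ or $v_k$ would be an eigenvector of $X$ orthogonal to $m$. So all $b_i,b_k',c_i$ are nonzero. This holds for every choice of the eigenbases. Within a multiple eigenspace, one coefficient could be made zero. Hence the $\mu_i$ are distinct, and so are the $\nu_k$.

*Step 3: a second-order condition.* Let $J$ be the smallest closed interval containing 1 and all the $\nu_k$. We claim that $J$ contains at most two of the $\mu_i$.

Otherwise, for some $k$, two of them, $\mu_i$ and $\mu_{i'}$, lie in $(1,\nu_k]$ or in $[\nu_k,1)$. Choose a unit vector $u\in\operatorname{span}\{u_i,u_{i'}\}$ orthogonal to $e$. Both its coefficients are nonzero.

Replace $u$ by $u\cos t+v_k\sin t$ and keep $L\cap u^\perp$, which contains $e$. Since $v_k\perp XL$, the compression becomes
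$$X_L+t^2\Big(\nu_kuu^\top-\tfrac12(uu^\top X_L+X_Luu^\top)\Big)+O(t^4).$$
Thus $\Phi$ increases by $t^2\,u^\top\phi'(X_L)(\nu_k-X_L)u+O(t^4)$. By (2), this is positive for small $t\neq0$, contradicting optimality.

*Step 4: factorization.* Let $\chi,\chi_L,\chi_M$ be the monic characteristic polynomials of $X,X_L,X_M$. Put $g(z)=\hat w^\top(z-X)^{-1}\hat w$. By (7) and the Schur complement formula,
$$\frac1{g(z)}=\frac{\chi(z)}{\chi_L(z)\chi_M(z)}=z-\hat w^\top X\hat w-\sum_i\frac{b_i^2}{z-\mu_i}-\sum_k\frac{b_k'^2}{z-\nu_k}.\tag{8}$$
Define
$$F(z)=\gamma-\frac{\ell(z)}{\gamma}\sum_i\frac{b_i^2\,\phi'(\mu_i)}{z-\mu_i},\qquad 
\widetilde F(z)=d(z)F(z)-\frac{\omega(z-1)\ell(z)}{\gamma\,g(z)}.$$
By (2), the singular terms indexed by $i$ cancel in $\widetilde F$. Its residue at $\nu_k$ is $\omega(\nu_k-1)\ell(\nu_k)b_k'^2/\gamma$, and it is $O(z^3)$ at infinity. Hence
$$q=F\chi_L,\qquad \tilde q=\widetilde F\chi_M$$
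are polynomials with $\deg q\le p$ and $\deg\tilde q\le\dim M+3$. We claim that
$$q(X)u_i=b_i\prod_{i'\ne i}(X-\mu_{i'})\,m,\qquad 
q(\lambda_j)\tilde q(\lambda_j)=d(\lambda_j)\,m_j^2\,\chi'(\lambda_j).\tag{9}$$

Suppose first that no $\mu_i$ equals a $\nu_k$. By (8), none of these numbers is an eigenvalue of $X$. Then (7) gives
$$u_i=b_i(X-\mu_i)^{-1}\hat w,\qquad m=w+\ell(X)e=F(X)\hat w.$$
This proves the first identity. For the second, note that $q\tilde q/\chi=F\widetilde Fg$. The residue of this function at $\lambda_j$ is $d(\lambda_j)F(\lambda_j)^2\hat w_j^2=d(\lambda_j)m_j^2$.

In general, add a small multiple of the projector onto $M$ to $X$. This shifts all the $\nu_k$, and preserves (7) and $m=w+\ell(X)e$. So (9) holds for the shifted matrix, with $m_j$ taken in its eigenbasis. Since $X$ has simple spectrum, we may pass to the limit.

By (9), $q(X)$ is invertible. The polynomials $\prod_{i'\ne i}(z-\mu_{i'})$ span all polynomials of degree less than $p$. Therefore
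$$L=\operatorname{span}\{y,Xy,\dots,X^{p-1}y\},\qquad y=q(X)^{-1}m.\tag{10}$$

*Step 5: identifying $q$.* By (9), $q\tilde q$ alternates in sign at the $\lambda_j$. Choose a zero $z_t\in(\lambda_t,\lambda_{t+1})$ for each $t$, and write
$$q\tilde q=a(z)\prod_{t=1}^{n-1}(z-z_t),\qquad \deg a\le3.$$
Put $r_1=d/a$. Partial fractions and (9) give
$$\frac{\prod_t(z-z_t)}{\chi(z)}=\sum_j\frac{r_1(\lambda_j)m_j^2}{z-\lambda_j}.$$
The residues are positive by interlacing. Thus $r_1(\lambda_j)>0$, and the $z_t$ are the solutions of (4).

For a polynomial, let the superscripts "in" and "out" denote the monic factors containing its zeros in $J$ and in $\mathbb C\setminus J$, respectively. A real rational function vanishes between any two consecutive simple poles whose residues have the same sign. We apply this twice.

- By Step 3, at least $p-2$ poles of $F$ lie outside $J$, and the sign of the residues is constant on each side of $J$. So $q$ has at least $p-4$ zeros outside $J$, and $\deg q^{\rm in}\le4$.
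- At least $\dim M-1$ of the $\nu_k$ differ from 1, and the residue of $\widetilde F$ at $\nu_k$ has the sign of $\nu_k-1$. So $\tilde q$ has at least $\dim M-3$ zeros in $J$, and $\deg\tilde q^{\rm out}\le6$.

The set $I=\{t:z_t\notin J\}$ is extreme, and $q^{\rm out}\tilde q^{\rm out}=a^{\rm out}\prod_{t\in I}(z-z_t)$. Hence, up to a scalar, the vector $y$ in (10) has the form (3) with
$$r_2=\frac{\tilde q^{\rm out}}{q^{\rm in}\,a^{\rm out}}.$$

*Step 6: separation.* By (9), there is a polynomial $\pi$ with
$$\frac{q\tilde q}{\chi}=\sum_j\frac{d(\lambda_j)m_j^2}{z-\lambda_j}+\pi(z).$$
The left side equals $dF^2g-\omega(z-1)\ell F/\gamma$. By Step 2, its modulus on the circle $|z|=2\lambda_n$ is at most poly. The maximum principle gives $|\pi|\le\mathrm{poly}$ inside the circle.

Within a suitable distance 1/poly of $\lambda_j$, the $j$th pole therefore dominates all other terms. So every zero of $q\tilde q$ is at distance at least 1/poly from the $\lambda_j$. The zeros of $d$ are nonpositive, so the same holds for them. Now $(*)$ applies to $r_1$ and $r_2$, and $L$ is of Type II. ∎

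### C. Complexity

*Proof of Theorem 2.* A candidate is described by one of $O(n^2)$ extreme sets and at most 32 coefficients in $[-1,1]$. Enumerate the $(\delta/2)$-candidates whose coefficients lie on a grid of mesh 1/poly. Evaluate $f$ on each to accuracy $\epsilon$, and return the best, extended to dimension $p$ if necessary. Solving (4) takes bisection, and evaluating $f$ is a convex minimization over the means. Both take polynomial time.

It remains to check that a fine enough grid approximates the candidate of Lemma 4. Rounding its coefficients changes each $r(\lambda_j)$, $r_1(\lambda_j)$ and $r_2(\lambda_j)$ by a relative error $\beta$, which we can make any prescribed 1/poly. Implicit differentiation of (4) shows that each $z_t$ moves by $O(\lambda_n\beta)$. Since $|z_t-\lambda_j|\ge\delta$, each $y_j$ changes by a relative error at most $\mathrm{poly}\cdot\beta$.

Diagonal matrices commute with $X$ and preserve coordinate subspaces. For either type, the rounded candidate is therefore the image of the original under a diagonal matrix within $\mathrm{poly}\cdot\beta$ of $I$. The Lipschitz bound makes the total loss $O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

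The next corollary shows that, for a fixed number of clusters, a constant is the right order of hardness in Theorem 1.

**Corollary 5.** *With $c$ clusters and $p\ge2c$, an admissible subspace of value at least $(1/c-2/p)f^\star-\epsilon$ can be found within the time bound of Theorem 2.*

*Proof.* Put $p'=\lfloor p/c\rfloor$. From an optimal admissible subspace, keep the maximizer $e$ in (1) and the $p'-1$ eigenvectors with the largest $\phi(\mu_i)$. Their span has value at least $(p'-1)f^\star/p$. Theorem 2 finds a $p'$-dimensional subspace at least this good, up to $\epsilon$. The sum of its projections onto the clusters contains it, is admissible, and has dimension at most $p$. ∎

## IV. Algorithm for one cluster: No uncertainties case

The exponent in Theorem 2 is large. For the KL criterion with known means, one scalar suffices. Whiten so that $S_0=I$ and $S_1=X$; no perturbation of the data is needed. Put
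$$A_1=\begin{pmatrix}X+mm^\top&m\\ m^\top&1\end{pmatrix}\succ0,\qquad 
A_0(t)=\begin{pmatrix}I&0\\0&t\end{pmatrix},\qquad 
\varphi(x)=\frac1x+\log|x|-1.$$
Let $\xi_1(t)\le\dots\le\xi_{n+1}(t)$ be the eigenvalues of $A_1^{-1}A_0(t)$.

**Proposition 6.** *For one cluster, the KL criterion and $k_0=k_1=\infty$,*
$$2f^\star=\sup_{t\ne0}\ \max_I\Big[\sum_{i\in I}\varphi(\xi_i(t))-\varphi(t)\Big].$$
*Here $I$ ranges over the extreme sets of size $p$, with $1\in I$ if $t<0$. For each $(t,I)$, a subspace attaining at least the bracketed value is obtained by deleting the last coordinate of the eigenvectors indexed by $I$ and extending their span to dimension $p$.*

*Proof.* For a $p$-dimensional $L$, let $\xi_1',\dots,\xi_{p+1}'$ be the eigenvalues of the pencil $(A_0(t),A_1)$ restricted to $L\oplus\mathbb R$. Taking traces and determinants gives
$$\sum_i\varphi(\xi_i')=2f(L)+\varphi(t).\tag{11}$$
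Exactly one $\xi'_i$ is negative if $t<0$, and none is if $t>0$. The same is true of the $\xi_i(t)$.

For the subspace built from $(t,I)$, the $\xi_i'$ consist of the $\xi_i(t)$ with $i\in I$ and one further positive number. Since $\varphi\ge0$ on $(0,\infty)$, equation (11) proves the lower bound.

Conversely, fix $L$, and let $m_L$ be the projection of $m$ onto it. On $L\oplus\mathbb R$,
$$\det(A_1-A_0(t))=\det(X_L-I)-t\det(X_L+m_Lm_L^\top-I).$$
If both determinants on the right vanish, or neither does, some $t\ne0$ makes one $\xi_i'$ equal to 1. If only the first vanishes, one $\xi'_i$ tends to 1 as $t\to0$. If only the second vanishes, this happens as $t\to\infty$.

We can thus drop one positive eigenvalue from (11) at arbitrarily small cost. The others are the eigenvalues of the pencil on a $p$-dimensional subspace. The function $\varphi$ decreases on $(-\infty,0)$ and on $(0,1]$, and increases on $[1,\infty)$. The interlacing argument of Lemma 3 therefore bounds their contribution by that of an allowed set $I$. ∎

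## V. Conclusions

Sensor selection for Gaussian detection remains hard, even approximately, when readings may be combined freely within each half of the network. It becomes tractable when they may be combined across the whole network.

Our results do not cover architectures with a positive but subpolynomial number of sensors outside the largest cluster. The best approximation constant for $c\ge2$ clusters also remains open, as does an algorithm for one cluster that is polynomial in $\log R$ and $\log(1/\epsilon)$.

## Appendix: Proof of Theorem 1

We use two published results.

**Maximum cut** ([16], with the PCP theorem [17]). There is $\sigma>0$ for which the following is NP hard. Given a graph $G$ with $N$ vertices and maximum degree at most 3, and a number $K$, distinguish $\mathrm{mc}(G)\ge K$ from $\mathrm{mc}(G)\le K-\sigma N$. Here $\mathrm{mc}(G)$ is the size of a maximum cut. By taking disjoint copies, we may assume that $N$ is large.

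**Property (T)** (Kazhdan; see [18, Ch. 1]). Let $g_1,\dots,g_6$ be the elementary matrices $I+E_{ij}$, $i\neq j$, which generate $SL_3(\mathbb Z)$. In every orthogonal representation of this group, every vector $z$ is within $C\max_j\|g_jz-z\|$ of an invariant vector, where $C$ is an absolute constant.

All constants in $O(\cdot)$ below are absolute.

### A. Many clusters

Use $2N$ single sensors, indexed by the vertices of two disjoint copies of $G$. Let $\mathcal L$ be the Laplacian of this graph. Set
$$p=N,\qquad m=\mathbf 1,\qquad S_0=S_1=I-\tau\mathcal L,$$
where $\tau\le1/12$. For a selection $T$ of size $N$, the Neumann series gives
$$\Delta(T):=\mathbf 1^\top(I-\tau\mathcal L_{TT})^{-1}\mathbf 1=N+\tau\,\mathrm{cut}(T)+O(\tau^2N).$$
The largest value of $\mathrm{cut}(T)$ is $2\,\mathrm{mc}(G)$, attained by taking opposite sides of a maximum cut in the two copies.

By (1), for large $N$ the KL value is $\frac12(\sqrt{\Delta(T)}-\rho_0-\rho_1)^2=\Delta(T)/2+o(N)$. The C value is one quarter of this. A constant $\tau$ that is small compared with $\sigma$ gives an absolute relative gap between the two cases.

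### B. Two clusters

We first construct two matrices such that every projector that almost commutes with both is close to a choice of vertices. For symmetric $X_1,X_2$, write $[Z,X]=ZX-XZ$ and
$$\mathcal Q(Z,Z')=\tfrac12\sum_{i=1,2}\langle[Z,X_i],[Z',X_i]\rangle,\qquad \mathcal Q(Z)=\mathcal Q(Z,Z).$$

**Lemma 7.** *In time polynomial in $N$, one can construct an integer $D\ge N^3$, a coordinate decomposition $\mathbb R^{2D}=\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_N$, and symmetric integer matrices $X_1,X_2$ of norm $O(1)$, with the following properties.*

1. *We have $\dim\mathcal H_0=D$ and $\dim\mathcal H_v=\Theta(D/N)$ for $v\ge1$.*
2. *Both matrices are block diagonal and vanish on $\mathcal H_0$. On each other block, $X_1$ is diagonal and takes each of the values $1,\dots,8$ equally often.*
3. *For every projector $P$, there is a projector $P^0=\Pi\oplus\bigoplus_{v\ge1}x_vI_{\mathcal H_v}$, with $x_v\in\{0,1\}$, such that $\|P-P^0\|_F^2=O(\mathcal Q(P))$.*

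*Proof.* Choose distinct odd primes $q_1,\dots,q_N$ in $[N^2,2N^2]$. For such a prime $q$, let $V_q$ be the space of real functions $u$ on $\mathbb F_q^3\setminus\{0\}$ that satisfy $u(tx)=\left(\frac tq\right)u(x)$ for $t\neq0$. Here $\left(\frac tq\right)$ is the Legendre symbol. The dimension of $V_q$ is $q^2+q+1$. After we choose a representative on each line, $SL_3(\mathbb Z)$ acts on $V_q$ by signed permutation matrices.

Put $V=\bigoplus_vV_{q_v}$, and let $U_j$ be the action of $g_j$ on $V$. We claim that a matrix commuting with all the $U_j$ has the form $\bigoplus_vy_vI$.

Each block $V_{q'}\to V_q$ of such a matrix has a kernel $\kappa$ with
$$\kappa(gx,gy)=\kappa(x,y),\qquad \kappa(tx,y)=\left(\tfrac tq\right)\kappa(x,y).$$
Let $t$ be a nonresidue modulo $q$. If $q\ne q'$, some $g$ sends $(x,y)$ to $(tx,y)$, because $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_q)\times SL_3(\mathbb F_{q'})$. Such a $g$ also exists if $q=q'$ and $x,y$ are independent. In both cases $\kappa(x,y)=0$. Finally, $\kappa(x,x)$ is constant by transitivity. This proves the claim.

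Take eight copies of $V$, called levels $1,\dots,8$, and put $D=8\dim V$. Let $\mathcal H_v$ consist of the eight copies of $V_{q_v}$. Add $\mathcal H_0=\mathbb R^D$ as level 0. Define the two matrices as follows.

- $X_1$ equals $jI$ on level $j$.
- $X_2$ has level block $(j,8)$ equal to $I$ for $1\le j\le7$, and level block $(j,7)$ equal to $U_j$ for $1\le j\le6$. It is completed by symmetry and is zero elsewhere.

Properties 1 and 2 are immediate. For property 3, put $\theta=\sqrt{\mathcal Q(P)}$ and measure all distances in the Frobenius norm.

Distinct eigenvalues of $X_1$ differ by at least 1. So $P$ is within $O(\theta)$ of its level-diagonal part $P'=\bigoplus_{j=0}^8P_j$, and $\|[P',X_2]\|_F=O(\theta)$. The blocks of this commutator include $P_j-P_8$ for $1\le j\le7$ and $P_jU_j-U_jP_7$ for $1\le j\le6$. Hence $\|U_jP_8U_j^\top-P_8\|_F=O(\theta)$ for all $j$.

Apply property (T) to the conjugation action. By the claim, $P_8$ is within $O(\theta)$ of some $\bigoplus_v y_vI$. Thus $P$ is within $O(\theta)$ of $Z=P_0\oplus\bigoplus_vy_vI_{\mathcal H_v}$.

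Let $P^0$ be the spectral projector of $Z$ for the eigenvalues above $1/2$. It has the required form and is a nearest projector to $Z$. So $\|P-P^0\|_F\le2\|P-Z\|_F=O(\theta)$. ∎

We now encode the graph. For an edge $uv$, take a largest matching between the level-1 coordinates of $\mathcal H_u$ and the level-2 coordinates of $\mathcal H_v$. Its symmetric adjacency matrix has $\mathcal Q$-value $\Theta(D/N)$, where the lower bound comes from $X_1$. Multiply it by a rational number of order 1 to obtain $Y_{uv}$ with
$$\mathcal Q(Y_{uv})=D/N+O(1).$$
Different edges give $\mathcal Q$-orthogonal matrices, because taking commutators preserves block supports. The sum $Y=\sum_{uv}Y_{uv}$ has norm $O(1)$, because the degrees are bounded. For $0<\eta<1$, define
$$h(P)=2\eta\,\mathcal Q(P,Y)-\mathcal Q(P).$$

**Lemma 8.** *The maximum of $h$ over projectors of rank $D$ is*
$$h^\star=\eta^2\frac DN\,\mathrm{mc}(G)+O(\eta^3D+N).$$

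*Proof.* A projector $P^0$ as in Lemma 7 defines a cut through the bits $x_v$. Write $Y=Y_{\rm cut}+Y_{\rm in}$, separating the cut edges from the others.

For the lower bound, take a maximum cut and choose $\Pi$ so that $P^0$ has rank $D$. The matrix $\Omega=[Y_{\rm cut},P^0]$ is skew-symmetric and satisfies $[\Omega,P^0]=Y_{\rm cut}$. Hence
$$P=e^{\eta\Omega}P^0e^{-\eta\Omega}=P^0+\eta Y_{\rm cut}+O(\eta^2)$$
in operator norm. Since $P^0$ commutes with $X_1$ and $X_2$, we get $h(P)=\eta^2\mathcal Q(Y_{\rm cut})+O(\eta^3D)$.

For the upper bound, let $P$ be a maximizer. Then $h(P)\ge0$, so Cauchy–Schwarz gives $\mathcal Q(P)\le4\eta^2\mathcal Q(Y)=O(\eta^2D)$. Lemma 7 supplies $P^0$ with $\|P-P^0\|_F^2=O(\eta^2D)$. Completing the square gives
$$h(P)\le\eta^2\mathcal Q(Y_{\rm cut})+2\eta\,\mathcal Q(P,Y_{\rm in}).\tag{12}$$

We have $\mathcal Q(P,Y_{\rm in})=\langle P,Z\rangle$, where $Z=\frac12\sum_i[[Y_{\rm in},X_i],X_i]$. This matrix has norm $O(1)$ and is supported on the blocks of the uncut edges. So it commutes with $P^0$, and $\langle P^0,Z\rangle=0$. Therefore
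$$\langle P,Z\rangle=\big\langle(I-P^0)P(I-P^0)-P^0(I-P)P^0,\ Z\big\rangle.$$
The two matrices in the difference are positive semidefinite, and their traces sum to $\|P-P^0\|_F^2$. Hence $|\langle P,Z\rangle|=O(\eta^2D)$, and (12) gives the bound. ∎

It remains to express $h$ as a detection objective. For a projector $P$ and a symmetric $X$, we have $\frac12\|[P,X]\|_F^2=\langle P,X^2\rangle-\|PXP\|_F^2$. Thus
$$h(P)=\|PX_1P\|_F^2+\|PX_2P\|_F^2+\langle P,W\rangle,\qquad 
W=\sum_{i=1,2}\big(\eta[[Y,X_i],X_i]-X_i^2\big).$$
The matrix $W$ is symmetric and has norm $O(1)$.

Use two clusters of $2D$ sensors each, and set
$$p=2D,\qquad m=0,\qquad S_0=I,\qquad S_1=I+\tau A,\qquad 
A=\begin{pmatrix}2\eta^2X_1&I+\eta^4W\\ I+\eta^4W&2\eta^2X_2\end{pmatrix}.$$
An admissible subspace has projector $\mathbf P=P_1\oplus P_2$, with ranks $p_1+p_2=2D$. Put $\Psi=\|\mathbf PA\mathbf P\|_F^2$.

**Lemma 9.** *The maximum of $\Psi$ over admissible subspaces of dimension $2D$ is $2D+4\eta^4h^\star+O(\eta^8D)$.*

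*Proof.* Put $\theta=\|P_1-P_2\|_F$. Then $2\|P_1P_2\|_F^2=2D-\theta^2$, and so
$$\Psi=2D-\theta^2+4\eta^4\Big(\|P_1X_1P_1\|_F^2+\|P_2X_2P_2\|_F^2+\langle P_1P_2,W\rangle\Big)+O(\eta^8D).$$
Taking $P_1=P_2$ proves the lower bound.

In general, $\theta^2\ge|p_1-p_2|$. Adding or deleting $|p_1-D|$ directions from $P_1$ gives a projector $P$ of rank $D$ with $\|P-P_i\|_F\le2\theta$ for $i=1,2$. The expression in parentheses is then $h(P)+O(\theta\sqrt D)$. Finally, $-\theta^2+O(\eta^4\theta\sqrt D)\le O(\eta^8D)$. ∎

Since $m=0$, the mean term in (1) vanishes for all $k_0,k_1$. Also, $\phi(1+x)=\omega x^2/2+O(|x|^3)$ for $|x|\le1/2$, uniformly in $s$. Hence
$$f(L)=b\,\tau^2\big(\Psi+O(\tau D)\big),$$
where $b=1/4$ for KL and $b=1/16$ for C. By Lemmas 8 and 9,
$$\frac{f^\star}{b\tau^2D}=2+4\eta^6\,\frac{\mathrm{mc}(G)}N+O\big(\eta^7+\tau+N^{-2}\big).$$

Fix a rational $\eta$ that is small compared with $\sigma$. Then fix any positive rational $\tau\le\eta^7$ small enough that $\tau\|A\|\le\min\{\tau_0,1/2\}$. For large $N$, the two cases of the cut problem differ by at least $\eta^6\sigma$ on the right side. This is an absolute relative gap.

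### C. Arbitrary architectures

Choose $n$ polynomial in $N$ with $n^\alpha\ge4ND$. Then either there are at least $2N$ clusters, or two clusters each contain at least $2D$ sensors. Under the hypothesis of part 2 of the theorem, we use the second alternative.

In the first case, place the sensors of Appendix A in distinct clusters. In the second, place the two groups of Appendix B in the two large clusters. Make every remaining sensor an independent standard Gaussian under both nominal hypotheses.

This padding does not change $f^\star$. Every original solution remains available, with the same value. Conversely, project an admissible $L$ onto the original coordinates. The image $L'$ is admissible and has dimension at most $p$. When the added means are kept at zero, the report of $L$ is a linear function of the report of $L'$ plus independent noise with the same law under both hypotheses. The data processing inequality gives $f(L)\le f(L')$, and Lemma 3 lets us extend $L'$ to dimension $p$.

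In both constructions, the data satisfy the stated bounds and $f^\star\to\infty$ as $N\to\infty$. Taking $\epsilon_0$ small compared with both relative gaps proves Theorem 1. ∎
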